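# Clock Rigidity Without Genericity: A Sharp Threshold of $d+5$ Nodes for One-Round Broadcast Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clock rigidity theory asks when one round of time-of-arrival timestamps determines the clocks of a sensor network up to a common shift and scaling. Its existing guarantees hold for generic configurations. We study the cost of removing genericity in the noise-free model with affine clocks, bidirectional links and one broadcast per node. For $d\ge2$, we prove that $d+5$ mutually linked nodes at distinct points of $\mathbb R^d$ are clock rigid at every placement and under every collision-free schedule. We also construct $d+4$ such nodes that are not. Consequently, for $n\ge d+5$, a suitable set of $2n+d(d+5)/2$ links synchronizes $n$ nodes with no exceptional placement or collision-free schedule. If rigidity is required at every placement but only for almost every schedule, and unlinked nodes may coincide, the minimum number of links is exactly $2n+(d+3)(d-2)/2$ for $n\ge d+3$. Recognizing graphs with this weaker property in $\mathbb R^3$ is coNP-hard.

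## I. Introduction

Localization from time-of-arrival (TOA) measurements requires the clocks of a sensor network to be estimated along with its positions. A particularly economical protocol lets each node broadcast once and record when it hears each neighbor. No single link then determines a relative clock skew, so synchronization depends on the network as a whole.

Wen, Schoof and Chapman [1] introduced clock rigidity to study this dependence. For generic clock configurations, their criterion is a Laman spanning subgraph with one further edge, which takes $2n-2$ links on $n$ nodes. A designer, however, knows neither the positions nor the clock offsets in advance, and so cannot arrange for them to be generic. It is natural to ask whether any graph works at all configurations. The answer is not evident even for complete graphs. If the link delays are arbitrary symmetric numbers, or if each link has its own sending times, every graph can fail (Example 11).

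Among related results, Freris, Graham and Kumar [2] determined what can be learned about affine clocks when link delays are arbitrary. Cros et al. [3] characterized rigidity from one-way measurements, for generic positions and clocks without skew. The closest guarantee for all configurations that we know is due to Boutin and Kemper [4]. They show that $2d+2$ known, synchronized satellites in generic position locate a single receiver wherever it lies in $\mathbb R^d$. In our setting no position or clock is known, and none is generic.

In this paper we show that the broadcast protocol and Euclidean geometry together eliminate all exceptional configurations. We work in the noise-free model of [1], under its bidirectional, single-antenna and broadcast assumptions, with $d\ge2$. Our main result is that the complete graph $K_n$ is clock rigid at every configuration if and only if $n\ge d+5$. Thus seven nodes in the plane, or eight in space, always synchronize in one round, and fewer need not. The proof extends the classical bound of $d+2$ on mutually tangent spheres [5]. The largest number of distinct points of $\mathbb R^d$ satisfying

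$$\|p_i-p_j\|=r_i+r_j+\frac{h_i-h_j}{a_i-a_j}\qquad(i\ne j),$$

for real $r_i,h_i$ and distinct real $a_i$, is exactly $d+4$.

We then count links. Genericity can be removed with $2n+7$ links in the plane and $2n+12$ in space. It cannot be removed at the count $2n-2$ of [1]: with fewer than $2n$ links, almost every placement has a failing schedule. If only the placement is arbitrary, with unlinked nodes allowed to coincide, we find the minimum number of links exactly. If the schedule is arbitrary too, our bounds differ by $2d+3$, and we do not determine the exact constant.

Section II sets up the model. Section III relates failure to tangent spheres and proves the main result. Section IV gives the bounds on links and the hardness result. Section V treats joint position and clock estimation.

*Notation:* Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are simple, with $n\ge2$ nodes and $m$ edges. Throughout, $d\ge2$ and the signal speed is $1$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Products of node-indexed quantities are entrywise, so $(a^2x)_i=a_i^2x_i$. For $\mu\in\mathbb R^n$ and scalars or vectors $y_i$, we write $\mu(y)=\sum_i\mu_iy_i$.

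## II. Clock Rigidity at Every Configuration

A *placement* assigns a point $p_i\in\mathbb R^d$ to each node so that $d_{ij}=\|p_i-p_j\|>0$ on every edge. Unlinked nodes may coincide, as in other work on non-generic frameworks [6].

A reading $T$ of the clock at node $i$ corresponds to the reference time $\alpha_iT+\beta_i$, where $\alpha_i>0$. The vector $\varphi\in\mathbb R^{2n}$ collects the pairs $(\alpha_i,\beta_i)$. A message from $i$ to $j$ has a sending timestamp $T^i_{(i,j)}$ and a receiving timestamp $T^j_{(i,j)}$, with

$$d_{ij}=\alpha_jT^j_{(i,j)}+\beta_j-\alpha_iT^i_{(i,j)}-\beta_i.\tag{1}$$

We keep the assumptions of [1] throughout.

**Assumption 1 (Bidirectional communication).** Each edge carries one message in each direction.

**Assumption 2a (Single antenna).** No two messages reach the same node at the same instant.

**Assumption 2b (Broadcast scheme).** All messages of node $i$ leave at one reference time $s_i$.

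We call $s\in\mathbb R^n$ the *schedule*. It is *collision-free* if Assumption 2a holds. For fixed sending timestamps and skews, every schedule arises from some choice of offsets. Ranging over all clock configurations therefore means ranging over all schedules.

Let $\overline T^i_{ij}$ be the mean of the two timestamps that node $i$ records on the edge $ij$. Subtracting the two instances of (1) gives

$$\alpha_i\overline T^i_{ij}+\beta_i-\alpha_j\overline T^j_{ij}-\beta_j=0.\tag{2}$$

The coefficient matrix of (2) is the clock rigidity matrix $R_c\in\mathbb R^{m\times 2n}$. Its null space contains the trivial variations, spanned by $\varphi$ and $\mathbf 1_n\otimes[0,1]^T$. We call $(\mathcal G,p,s)$ *clock rigid* if it contains nothing else, that is, if $\operatorname{rank}R_c=2n-2$. This is infinitesimal clock rigidity in the terminology of [1]. The next lemma shows that it depends only on $\mathcal G$, $p$ and $s$.

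**Lemma 1.** Put $t_{ij}=s_i+s_j+d_{ij}$. Then $(\mathcal G,p,s)$ is clock rigid if and only if every solution $a,b\in\mathbb R^n$ of

$$(a_i-a_j)\,t_{ij}=b_i-b_j\qquad(ij\in\mathcal E)\tag{3}$$

is trivial, meaning that $a$ and $b$ are constant. The schedule is collision-free if and only if $t_{ik}\ne t_{jk}$ whenever $i,j$ are distinct neighbors of a node $k$.

*Proof.* Node $i$ sends at time $s_i$ and hears $j$ at time $s_j+d_{ij}$. Hence $\alpha_i\overline T^i_{ij}+\beta_i=t_{ij}/2$. Given a variation $\delta\varphi$, make the invertible substitution

$$a_i=\delta\alpha_i/\alpha_i,\qquad b_i=2(a_i\beta_i-\delta\beta_i).$$

Then $\delta\alpha_i\overline T^i_{ij}+\delta\beta_i=(a_it_{ij}-b_i)/2$, so $R_c\,\delta\varphi=0$ becomes (3). Trivial variations correspond to constant $a$ and $b$. Finally, the message from $i$ reaches $k$ at time $t_{ik}-s_k$. ∎

We can now state two ways of removing genericity.

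**Definition 2.** A graph is **everywhere clock rigid** in $\mathbb R^d$ if every placement is clock rigid under some schedule. It is **unconditionally clock rigid** in $\mathbb R^d$ if every placement is clock rigid under every collision-free schedule.

At a fixed placement, the minors of (3) are polynomials in $s$. So "some schedule" may be replaced by "almost every schedule". Schedules with a collision lie in finitely many hyperplanes, so the second property implies the first.

Given a solution of (3), we say that nodes $i$ and $j$ *agree* if $(a_i,b_i)=(a_j,b_j)$.

**Lemma 3.** Let $s$ be collision-free and let $(a,b)$ solve (3).

(a) If two neighbors of $k$ agree, then $k$ agrees with them.

(b) If $\mathcal G$ is complete and the solution is nontrivial, then the $a_i$ are pairwise distinct.

*Proof.* If the neighbors $i$ and $j$ agree, subtracting their equations gives $(a_k-a_i)(t_{ik}-t_{jk})=0$. Thus $a_k=a_i$, and then $b_k=b_i$. For (b), adjacent nodes with $a_i=a_j$ agree by (3). By (a), all nodes then agree. ∎

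## III. Connection to Tangent Spheres

Call a placement *tangential* if there are real numbers $r_i$ with $d_{ij}=r_i+r_j$ on every edge. When the $r_i$ are positive, linked nodes are the centers of externally tangent spheres. More generally, we consider placements with

$$d_{ij}=r_i+r_j+\frac{h_i-h_j}{a_i-a_j}\qquad(ij\in\mathcal E),\tag{4}$$

where $r,h,a\in\mathbb R^n$ and the $a_i$ are pairwise distinct.

**Lemma 4.** (a) A tangential placement is clock rigid under no schedule.

(b) A placement of the form (4) has a collision-free schedule under which it is not clock rigid.

*Proof.* (a) With $z=s+r$ we have $t_{ij}=z_i+z_j$. If $z$ is not constant, then $(z,z^2)$ is a nontrivial solution of (3). If $z$ is constant, then $(a,2z_1a)$ is a solution for every $a$.

(b) Take $s=\Lambda a-r$, so that

$$t_{ij}=\Lambda(a_i+a_j)+\frac{h_i-h_j}{a_i-a_j}.$$

This schedule is collision-free for all large $\Lambda$, and $(a,\Lambda a^2+h)$ is a nontrivial solution of (3). ∎

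In case (a), the matrix of (3) is, up to scaling, the planar distance rigidity matrix of points on a parabola. That matrix is studied in [7].

**Example 5.** Place the seven-node wheel at the center and vertices of a regular hexagon. This graph is a Laman graph with one extra edge, so it meets the criterion of [1]. All its links have equal length, so the placement is tangential. For these distances no clock configuration is rigid.

The following bound is classical (see [5]). We include a proof for the form that we need.

**Lemma 6.** The graph $K_n$ has a tangential placement in $\mathbb R^d$ if and only if $n\le d+2$.

*Proof.* Let $e_1,\dots,e_{d+1}$ be the unit vectors of a regular simplex centered at the origin. Set

$$p_0=0,\qquad p_j=e_j,\qquad r_j=\sqrt{\tfrac{d+1}{2d}}\quad(1\le j\le d+1),\qquad r_0=1-r_1.\tag{5}$$

This is a tangential placement of $K_{d+2}$, and $0<r_0<r_1$.

Now suppose that $K_n$ has a tangential placement with $n\ge d+3$. There is $\mu\ne0$ with $\mu(1)=0$, $\mu(r)=0$ and $\mu(p)=0$. Then

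$$0=\sum_{i,j}\mu_i\mu_j\|p_i-p_j\|^2=\sum_{i,j}\mu_i\mu_j(r_i+r_j)^2-4\sum_i\mu_i^2r_i^2=-4\sum_i\mu_i^2r_i^2.$$

At most one $r_i$ is zero, because the points are distinct. So $\mu$ has exactly one nonzero entry, which contradicts $\mu(1)=0$. ∎

The next lemma is the central step. It shows that on $d+5$ or more nodes, a nontrivial variation could only come from tangent spheres.

**Lemma 7.** Let $n\ge d+5$ and let $p$ be a placement of $K_n$ in $\mathbb R^d$. If, for some schedule, (3) has a solution with pairwise distinct $a_i$, then $p$ is tangential.

*Proof.* Put $x_i=(p_i,s_i)\in\mathbb R^{d+1}$ and define

$$U=\{\mu\in\mathbb R^n:\mu(1)=\mu(a)=\mu(a^2)=0\},\qquad W=\{\mu\in U:\mu(x)=0\}.$$

Then $\dim W\ge n-3-(d+1)\ge1$. We will show that $\mu(b)=0$ for all $\mu\in U$.

**Step 1: A quadratic identity on $U$.** Let $f_i(z)=b_i+s_i(z-a_i)$. Equation (3) says that $(a_i-a_j)d_{ij}=f_i(a_j)-f_j(a_i)$. Therefore

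$$(a_i-a_j)^2\|p_i-p_j\|^2=\big(f_i(a_j)-f_j(a_i)\big)^2$$

for all $i,j$, including $i=j$.

Take $\mu\in U$, multiply by $\mu_i\mu_j$, and sum over $i$ and $j$. For fixed $i$, the terms $(a_i-a_j)^2\|p_i\|^2$ and $f_i(a_j)^2$ are polynomials of degree at most two in $a_j$, so they sum to zero. The same holds with $i$ and $j$ exchanged. What remains is

$$\sum_{i,j}\mu_i\mu_j(a_i-a_j)^2\langle p_i,p_j\rangle=\sum_{i,j}\mu_i\mu_jf_i(a_j)f_j(a_i).$$

On the right we have

$$f_i(a_j)f_j(a_i)=b_ib_j+(a_i-a_j)(b_is_j-s_ib_j)-(a_i-a_j)^2s_is_j.$$

Moving the last term to the left and expanding gives, for every $\mu\in U$,

$$2\langle\mu(a^2x),\mu(x)\rangle-2\|\mu(ax)\|^2=\mu(b)^2+2\mu(ab)\mu(s)-2\mu(as)\mu(b).\tag{6}$$

**Step 2: Restriction to $W$.** If $\mu\in W$, then $\mu(x)=0$ and in particular $\mu(s)=0$. Equation (6) becomes

$$2\|\mu(ap)\|^2+\mu(as)^2+\big(\mu(as)-\mu(b)\big)^2=0.$$

Hence

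$$\mu(ax)=0\quad\text{and}\quad\mu(b)=0\qquad(\mu\in W).\tag{7}$$

Suppose that $\mu(a^3)=0$ for every $\mu\in W$. By (7), $W$ is then invariant under $\mu\mapsto a\mu$. Each $\mu\in W$ therefore satisfies $\mu(a^k)=0$ for all $k\ge0$. Since the $a_i$ are distinct, the Vandermonde determinant gives $W=0$, a contradiction. So there is $\lambda\in W$ with $\lambda(a^3)=1$.

**Step 3: A multiplication operator.** Let $X=\{\mu(x):\mu\in U\}$, with the inner product inherited from $\mathbb R^{d+1}$. The map $\mu\mapsto\mu(x)$ from $U$ to $X$ has kernel $W$. By (7), there are a linear map $Z:X\to\mathbb R^{d+1}$ and a vector $\xi\in X$ such that

$$\mu(ax)=Z\mu(x),\qquad\mu(b)=\langle\xi,\mu(x)\rangle\qquad(\mu\in U).\tag{8}$$

Let $v\in X$. By subtracting a multiple of $\lambda$, we can write $v=\mu(x)$ with $\mu\in U$ and $\mu(a^3)=0$. Then $a\mu\in U$, and so $Zv=(a\mu)(x)\in X$. Thus $Z$ maps $X$ to itself. Applying (8) to $a\mu$ gives

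$$\mu(a^2x)=Z^2v,\qquad\mu(ab)=\langle\xi,Zv\rangle.$$

Let $\eta$ be the orthogonal projection onto $X$ of the last standard basis vector of $\mathbb R^{d+1}$. Then $\|\eta\|\le1$, $\mu(s)=\langle\eta,v\rangle$ and $\mu(as)=\langle\eta,Zv\rangle$. For every $v\in X$, equation (6) now reads

$$2\langle Z^2v,v\rangle-2\|Zv\|^2=\langle\xi,v\rangle^2+2\langle\xi,Zv\rangle\langle\eta,v\rangle-2\langle\eta,Zv\rangle\langle\xi,v\rangle.\tag{9}$$

**Step 4: Taking the trace.** Put $N=Z-Z^T$, where $Z^T$ is the adjoint on $X$. Sum (9) over an orthonormal basis of $X$. The left side gives $2\operatorname{tr}Z^2-2\|Z\|_F^2=-\|N\|_F^2$. The right side gives $\|\xi\|^2+2\langle\xi,N\eta\rangle$. Therefore

$$\|\xi+N\eta\|^2+\|N\|_F^2-\|N\eta\|^2=0.$$

The nonzero singular values of the skew-symmetric operator $N$ occur in pairs, so $\|N\eta\|^2\le\frac12\|N\|_F^2$. It follows that $N=0$ and $\xi=0$.

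By (8), $b$ is orthogonal to $U$. Hence $b_i=\theta_0+\theta_1a_i+\theta_2a_i^2$ for some constants $\theta_0,\theta_1,\theta_2$. Dividing (3) by $a_i-a_j$ gives $d_{ij}=r_i+r_j$ with $r_i=\theta_1/2+\theta_2a_i-s_i$. ∎

We next show that $d+5$ cannot be lowered, by adding two points to the configuration (5).

**Lemma 8.** The graph $K_{d+4}$ has a placement of the form (4) in $\mathbb R^d$.

*Proof.* Keep $p_k$ and $r_k$ from (5), for $0\le k\le d+1$. For two further points $y,y'$ and a real number $\rho$, put $\rho'=\|y-y'\|-\rho$. Define the gaps

$$g_k=\|y-p_k\|-\rho-r_k,\qquad g'_k=\|y'-p_k\|-\rho'-r_k.$$

**Step 1: A sufficient condition.** Suppose that the $g_k$ are pairwise distinct and that, for some $\kappa\ne0$,

$$g_kg'_k=\kappa\qquad(0\le k\le d+1).\tag{10}$$

Choose $B\ne0$ with $B+g_k\ne0$ for all $k$, and let $B'=\kappa/B$. Assign the triples $(a,h,r)$ as follows:

$$p_k:\ \Big(\frac{B}{B+g_k},\,0,\,r_k\Big),\qquad y:\ (0,\,-B,\,\rho-B),\qquad y':\ (1,\,B',\,\rho'-B').$$

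The values of $a$ are distinct, because the $g_k$ are distinct and nonzero. Equation (4) holds among the $p_k$. On the other pairs, its right side equals

- $(\rho-B)+r_k+(B+g_k)=\|y-p_k\|$ for $y$ and $p_k$;
- $(\rho'-B')+r_k+(B'+\kappa/g_k)=\|y'-p_k\|$ for $y'$ and $p_k$;
- $(\rho-B)+(\rho'-B')+(B+B')=\|y-y'\|$ for $y$ and $y'$.

It remains to solve (10) with distinct gaps $g_k$ and distinct points.

**Step 2: A degenerate solution.** We have $\langle e_1+e_2,e_j\rangle=1-1/d>0$ for $j=1,2$. After perturbing the direction of $e_1+e_2$ and relabeling, we obtain a unit vector $u$ for which the numbers $c_j=\langle u,e_j\rangle$ satisfy

$$1>c_1>c_2>\dots>c_{d+1},\qquad c_2>0.$$

The weights $w_j=(1+dc_j)/(d+1)$ satisfy $\sum_jw_j=1$ and $\sum_jw_je_j=u$. Moreover $w_1,w_2>0$.

Set $y'=\tau u$ with $\tau>0$. At $(y,\rho)=(0,r_0)$ we have $g_0=-2r_0$ and $g'_0=0$. For $j\ge1$ we have $g_j=0$ and $g'_j=\gamma_j(\tau)$, where

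$$\gamma_j(\tau)=\sqrt{\tau^2-2c_j\tau+1}-\tau+r_0-r_1.$$

So (10) holds with $\kappa=0$.

For $\tau>0$ we have $\gamma_1<\gamma_2<\dots<\gamma_{d+1}$. For $j=1,2$, the function $\gamma_j$ decreases strictly from $2r_0>0$ to the negative limit $-c_j+r_0-r_1$. Let $\tau_1<\tau_2$ be the zeros of these two functions. On $(\tau_1,\tau_2)$ we have $\gamma_1<0<\gamma_2$, so no $\gamma_j$ vanishes there. The function

$$\Psi(\tau)=2r_0\sum_{j=1}^{d+1}\frac{w_j}{\gamma_j(\tau)}$$

tends to $-\infty$ at $\tau_1$ and to $+\infty$ at $\tau_2$. Fix an interval $I=[\tau_-,\tau_+]\subset(\tau_1,\tau_2)$ with $\Psi(\tau_-)<1<\Psi(\tau_+)$.

**Step 3: Perturbation.** For $\tau\in I$, the map $(y,\rho)\mapsto(g_jg'_j)_{j=1}^{d+1}$ is smooth near $(0,r_0)$. Its differential there is

$$(\dot y,\dot\rho)\mapsto\Big(-\gamma_j(\tau)\big(\langle e_j,\dot y\rangle+\dot\rho\big)\Big)_{j=1}^{d+1}.$$

This is invertible, because the $e_j$ are affinely independent. By the implicit function theorem and compactness of $I$, the equations (10) with $k\ge1$ have a smooth solution $(y,\rho)(\tau,\kappa)$ for $\tau\in I$ and small $|\kappa|$. It equals $(0,r_0)$ at $\kappa=0$, where its derivative in $\kappa$ satisfies $\langle e_j,\dot y\rangle+\dot\rho=-1/\gamma_j$.

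Along this solution, uniformly on $I$, we have $g_0=-2r_0+O(\kappa)$ and

$$g'_0=\tau-\|\tau u-y\|+\rho-r_0=\kappa\big(\langle u,\dot y\rangle+\dot\rho\big)+O(\kappa^2)=-\kappa\sum_j\frac{w_j}{\gamma_j}+O(\kappa^2).$$

Thus $g_0g'_0/\kappa\to\Psi(\tau)$ uniformly as $\kappa\to0$. For each small $\kappa\ne0$, the intermediate value theorem gives $\tau\in I$ with $g_0g'_0=\kappa$. All the equations (10) then hold.

For small $\kappa$, the $g'_j$ with $j\ge1$ are distinct, since the $\gamma_j$ are distinct throughout $I$. So the $g_j=\kappa/g'_j$ are distinct. They are close to zero and hence differ from $g_0$.

Finally, $y'$ differs from every $p_k$, because $\tau>0$ and $c_1<1$. The point $y$ is close to $p_0=0$, so it differs from $y'$ and from the $e_j$. It differs from $p_0$ because $g_1\ne g_2$. ∎

**Theorem 9 (Main result).** Let $d\ge2$. Under Assumptions 1 and 2, the complete graph $K_n$ is unconditionally clock rigid in $\mathbb R^d$ for every $n\ge d+5$. No graph with $2\le n\le d+4$ nodes is unconditionally clock rigid in $\mathbb R^d$, even if all positions are required to be distinct.

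*Proof.* Let $n\ge d+5$, and suppose that (3) has a nontrivial solution on $K_n$ under a collision-free schedule. By Lemma 3(b), the $a_i$ are distinct. By Lemma 7 the placement is tangential, which contradicts Lemma 6.

If $n\le d+4$, place the nodes at $n$ of the points given by Lemma 8 and apply Lemma 4(b). ∎

**Corollary 10.** For $d\ge2$, the largest number of distinct points of $\mathbb R^d$ whose pairwise distances all have the form (4) is $d+4$.

*Proof.* Lemma 8 gives $d+4$ such points. Lemma 4(b) and Theorem 9 exclude $d+5$. ∎

**Example 11.** Each of the following three changes makes every graph fail.

1. *Collisions are allowed.* Let all messages reach node $k$ together, so that $t_{ik}=t$ for every neighbor $i$. Then $(a_k,b_k)=(1,t)$, with zeros elsewhere, solves (3).
2. *Each link has its own sending times.* Choose distinct $a_i$, and send both messages on the link $ij$ at time $(\Lambda(a_i+a_j)-d_{ij})/2$. There are no collisions for large $\Lambda$. The proof of Lemma 1 gives (3) with $t_{ij}=\Lambda(a_i+a_j)$, which $(a,\Lambda a^2)$ solves.
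3. *Delays need not be distances in $\mathbb R^d$.* Make all delays equal and argue as in Lemma 4(a).

## IV. The Number of Links

We now determine how many links the two properties in Definition 2 require. For a graph $\mathcal H$, let $K_2*\mathcal H$ be obtained by adding two adjacent nodes $u,v$ and joining both to every node of $\mathcal H$.

**Lemma 12.** Let $\mathcal H$ be connected, with at least one edge. A placement of $K_2*\mathcal H$ is clock rigid under some schedule if and only if it is not tangential.

*Proof.* Necessity is Lemma 4(a). For sufficiency, suppose that the placement is not tangential.

On a triangle, the equations $d_{ij}=r_i+r_j$ have a unique solution. Suppose that the clique $\{u,v,i,j\}$ were tangential for every edge $ij$ of $\mathcal H$. By connectivity, all triangles $uvi$ would give the same $r_u$ and $r_v$, and the whole placement would be tangential. So one of these cliques is not tangential. Label its nodes $1,2,3,4$.

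The sums $d_{12}+d_{34}$, $d_{13}+d_{24}$ and $d_{14}+d_{23}$ are not all equal, since otherwise the radii of the triangle $123$ would extend to node $4$. Relabel so that the first and third differ. Choose $s_1,\dots,s_4$ with $t_{12}=t_{23}=t_{34}=0$. Then

$$t_{14}=d_{14}+d_{23}-d_{12}-d_{34}\ne0.$$

Adding a suitable multiple of $(1,-1,1,-1)$ to the schedule preserves these values and makes $t_{13}$ and $t_{24}$ nonzero. In (3), the edges $12,23,34$ force $b$ to be constant on the clique. The edges $13,14,24$ then do the same for $a$.

The clique is therefore rigid under almost every schedule. Choose such a schedule that is collision-free on the whole graph. Every other node is adjacent to $u$ and $v$, so Lemma 3(a) completes the proof. ∎

**Lemma 13.** Suppose that $(\mathcal G,p,s)$ is clock rigid and that $\mathcal G$ has a subgraph with $k$ nodes and minimum degree at least $\delta$. Then $m\ge2n+k(\delta-4)/2$.

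*Proof.* The subgraph contributes at least $k\delta/2$ rows to $R_c$, and these have rank at most $2k-2$. Reaching rank $2n-2$ takes at least $2n-2k$ further rows. ∎

**Theorem 14.** Let $d\ge2$, with unlinked nodes allowed to coincide.

(a) For $n\ge d+3$, the minimum number of edges of an $n$-node graph that is everywhere clock rigid in $\mathbb R^d$ is exactly

$$2n+\frac{(d+3)(d-2)}2.$$

No such graph exists for $2\le n\le d+2$.

(b) For $n\ge d+5$, the corresponding minimum for unconditional clock rigidity is at least the number in (a) and at most

$$2n+\frac{d(d+5)}2.$$

*Proof.* (Lower bounds) Suppose that $\mathcal G$ has a proper coloring with $d+2$ colors. Place each node of color $k$ at the point $p_k$ of (5). This placement is tangential, so $\mathcal G$ is not everywhere clock rigid.

An everywhere clock rigid graph therefore has no such coloring. By greedy coloring, it has a subgraph of minimum degree at least $d+2$. This subgraph has at least $d+3$ nodes, and Lemma 13 gives the bound.

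(Upper bounds) Start from $K_k$ and add $n-k$ nodes one at a time, joining each to two earlier nodes. The result has $2n+k(k-5)/2$ edges. By Lemma 3(a), it is clock rigid under a collision-free schedule whenever the initial clique is.

For (a), take $k=d+3$. The clique $K_{d+3}=K_2*K_{d+1}$ is everywhere clock rigid by Lemmas 6 and 12. For (b), take $k=d+5$ and use Theorem 9. ∎

The lower bound above uses special placements. Below $2n$ links, and in particular at the count of [1], failure also occurs at typical placements with distinct positions.

**Theorem 15.** Let $d\ge2$, $n\ge3$ and $m<2n$. For almost every placement of $\mathcal G$ in $\mathbb R^d$, there is a collision-free schedule under which it is not clock rigid.

*Proof.* If some subgraph has minimum degree at least four, then no configuration is rigid, by Lemma 13. Otherwise, order the nodes so that each has at most three earlier neighbors. After adding edges, we may assume that the first three nodes form a triangle and that each later node has exactly three earlier neighbors.

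By Lemma 4(b), it suffices to show that almost every placement has the form (4). The set of such placements is semialgebraic, hence measurable. We may therefore use induction and Fubini's theorem. The initial triangle is tangential, so it has the form (4) with $h=0$.

Suppose that the earlier nodes have distinct positions and satisfy (4). Call the next node $0$ and its earlier neighbors $1,2,3$. With $y_j=d_{0j}-r_j$, we need a new value $a_0$ and numbers $r_0,h_0$ such that

$$y_j(a_0-a_j)+h_j=r_0(a_0-a_j)+h_0\qquad(j=1,2,3).$$

Choose $0\ne\lambda\in\mathbb R^3$ with $\lambda(1)=\lambda(a)=0$ on these three nodes. All its entries are nonzero. The system is solvable for $r_0,h_0$ exactly when

$$a_0\lambda(y)=\lambda(ay)-\lambda(h).\tag{11}$$

This gives a suitable $a_0$ unless $\lambda(y)=0$, or (11) holds with $a_0$ equal to an earlier $a_i$. Each of these finitely many exceptions is an equation

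$$\sum_{j=1}^3\theta_j\|p_0-p_j\|=\text{constant},\qquad\theta\ne0.$$

The left side is real analytic on the connected set $\mathbb R^d\setminus\{p_1,p_2,p_3\}$. It is not constant, because it is not differentiable at any $p_j$ with $\theta_j\ne0$. So the exceptional positions $p_0$ have measure zero. ∎

The criterion of [1] can be checked in polynomial time. Unless P = NP, no such criterion exists once all placements in space are allowed. We use Schaefer's theorem [8]: it is $\exists\mathbb R$-complete, and so NP-hard, to decide whether a graph can be mapped to the plane with all edges of length one, with vertices allowed to coincide. The inversion in our proof is a known device for sphere contact graphs, attributed to Kirkpatrick and Rote in [9].

**Theorem 16.** With unlinked nodes allowed to coincide, deciding whether a graph is everywhere clock rigid in $\mathbb R^3$ is $\forall\mathbb R$-hard, and hence coNP-hard.

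*Proof.* Let $\mathcal H$ be an instance of Schaefer's problem. Joining components by bridges does not change the answer, so assume that $\mathcal H$ is connected and has an edge. By Lemma 12, it suffices to show that $\mathcal H$ has a unit-length realization if and only if $K_2*\mathcal H$ has a tangential placement in $\mathbb R^3$.

Given a unit-length realization, center a ball of diameter one at each node. The balls fit exactly between two parallel half-spaces. Invert about a point of the open slab that lies outside all the balls. The half-spaces become two externally tangent balls, and the other tangencies are preserved. The centers form a tangential placement of $K_2*\mathcal H$.

Conversely, take a tangential placement. Every node $i$ lies in a $K_4$, and $2r_i=d_{ij}+d_{ik}-d_{jk}\ge0$ for any two other nodes $j,k$ of that clique. If $r_i=0$, then $p_i$ lies strictly between each two of the other three points, which is impossible. So all radii are positive.

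Let $o$ be the point where the balls of $u$ and $v$ touch. No ball externally tangent to both of them contains $o$. Inversion about $o$ turns these two balls into parallel half-spaces, and the others into congruent balls tangent to both. The centers of the latter lie in one plane, and adjacent ones are one diameter apart. Rescaling gives a unit-length realization of $\mathcal H$. ∎

Table I summarizes the bounds.

**Table I. Fewest nodes and links for clock rigidity without genericity**

| Property | Nodes, $\mathbb R^2$ | Links, $\mathbb R^2$ | Nodes, $\mathbb R^3$ | Links, $\mathbb R^3$ |
|---|---|---|---|---|
| Everywhere clock rigid | $5$ | $2n$ | $6$ | $2n+3$ |
| Unconditionally clock rigid | $7$ | $2n$ to $2n+7$ | $8$ | $2n+3$ to $2n+12$ |

## V. Joint Position and Clock Estimation

The clock constraints (2) are linear, so the preceding results give global uniqueness for the joint problem.

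**Corollary 17.** Let $\mathcal G$ be obtained from $K_{d+5}$ by successively adding nodes with at least two earlier neighbors. Let the timestamps come from a placement $p$ in $\mathbb R^d$ and clocks $\varphi$, under Assumptions 1 and 2. Suppose that $(\hat p,\hat\varphi)$ has positions in $\mathbb R^d$ and positive skews, and satisfies (1) with the same timestamps. Then there are $k_s>0$ and $k_\beta$ such that

$$\hat\varphi=k_s\varphi+\mathbf 1_n\otimes[0,k_\beta]^T,\qquad\|\hat p_i-\hat p_j\|=k_sd_{ij}\quad(ij\in\mathcal E).$$

Suppose in addition that $\mathcal G$ is complete, or that each added node has $d+1$ affinely independent earlier neighbors. Then $\hat p$ is congruent to $k_sp$, possibly by a reflection.

*Proof.* The matrix $R_c$ depends only on the timestamps, so $R_c\hat\varphi=0$. Theorem 9 and Lemma 3(a) give the form of $\hat\varphi$, and $k_s>0$ because the skews are positive. Substituting into (1) gives the distances.

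The pairwise distances of a clique determine it up to congruence. Each further point is determined by its distances to $d+1$ affinely independent points. ∎

In particular, a fully linked network of at least seven distinct nodes in the plane, or eight in space, is determined by any one collision-free round. The only freedoms are an isometry, a time shift and a common scaling. The nodes may be collinear, cospherical or on a grid.

## VI. Conclusion

In the noise-free broadcast model, with $d\ge2$, a clique is clock rigid at every placement and collision-free schedule exactly when it has at least $d+5$ nodes. Genericity can therefore be removed from clock rigidity with a number of extra links that depends only on the dimension. Some extra links are unavoidable.

Two questions remain. The first is whether the upper bound $2n+d(d+5)/2$ in Theorem 14(b) is optimal. The second concerns noise: our results establish exact identifiability, and they give no bound on how timestamp errors are amplified.
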